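# Reachability Under Structured Uncertainty: Exact Marginal MAP on Trees with Binary Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the most reliable path problem of Chang and Amir when edge failures are driven by many hidden variables that form a pairwise graphical model. On series networks this is a form of marginal MAP inference. We show that marginal MAP can be solved exactly in polynomial time on every tree-structured model whose hidden (summed) variables are binary, which settles a case left open by de Campos. The same method finds the most reliable path in a series-parallel network nested along a tree of binary hidden variables. We then classify the hidden graphs for which series networks are tractable. Assuming FPT ≠ W[1], the classification is complete for recursively enumerable classes with boundedly many states per variable in which either cycles have bounded length or no variable is binary. We also give algorithms for certain binary models without frustrated cycles.

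## 1 INTRODUCTION

This paper concerns the most reliable path through a network whose edge failures are correlated by hidden state. Chang and Amir [2007] introduced the problem for a single hidden variable. They proved it NP-hard and gave an approximation algorithm exponential in the number of hidden states. Merging $n$ hidden bits into one variable creates $2^n$ states, so they asked whether a graphical model on the hidden variables can be exploited instead. We address this question for exact optimization.

Our main finding is that a hidden tree of binary variables can always be exploited, provided that the network is series-parallel and nested along the tree. This describes, for example, equipment grouped into sites and regions, each of which is in a good or a bad condition. Among the exponentially many paths, it suffices to keep as many candidates as the network has edges. The problem becomes NP-hard if we allow a third state, allow triangles in the hidden graph, or drop the nesting.

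The result also applies outside routing. In marginal MAP inference, one maximizes over some variables after summing out the others. We solve this problem with $O(N^2\log N)$ arithmetic operations on any tree whose summed variables are binary, where $N$ is the total number of states. The maximized variables may have any number of states and may lie anywhere in the tree. One instance is the most probable output sequence of a two-state hidden Markov model with state emissions and time-varying tables.

For series networks we go on to identify the quantity that governs tractability. Along a simple path of the hidden graph, count the non-binary variables and the edges that lie on cycles. If this count and the number of states are bounded, the problem is polynomial. Assuming FPT ≠ W[1], a bound on the count is also necessary for recursively enumerable classes that have bounded cycle length or no binary variables. Some classes with long binary cycles remain unclassified.

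Earlier work on exact marginal MAP is largely negative. The problem is NP-hard on polytrees [Park and Darwiche, 2004], and on binary polytrees and trees [de Campos, 2011]. The latter paper also gives an approximation scheme for bounded treewidth and bounded domains. De Campos [2020] treats hardness for trees with three states, leaves Boolean trees open, and reports experiments suggesting that they may be tractable. Standard elimination handles trees in which the summed variables can be eliminated first without creating large tables, a condition that already fails for hidden Markov models [Liu and Ihler, 2013].

Several of our tools are known. Propagating and pruning sets of vectors goes back to Smallwood and Sondik [1973], and was applied to marginal MAP by Mauá and de Campos [2012]. Fijalkow et al. [2017] maximize sums of path products using convex hulls in logarithmic coordinates. Counting vertices of Minkowski sums is classical [Gritzmann and Sturmfels, 1993], and Correa et al. [2017] obtain a linear count for two additive costs on series-parallel graphs. Our contribution is to use ordinary and logarithmic convexity together: the first survives summation over a hidden variable, and the second controls products. The form of our classification follows Grohe [2007].

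## 2 DEFINITIONS

The *network* is a directed acyclic graph with a source, a sink and $m$ edges. Parallel edges are allowed. The *hidden graph* $H$ is a simple undirected graph on $n$ vertices. Each vertex $v$ carries a variable $X_v$ with $d_v\ge2$ states, and we regard the numbers $d_v$ as part of $H$. To keep the two graphs apart, we call the vertices, edges and simple paths of $H$ *variables*, *links* and *chains*.

The hidden distribution is given by nonnegative rational tables:
$$\Pr[X=x]\ \propto\ W(x)=\prod_v\psi_v(x_v)\prod_{uv\in H}\psi_{uv}(x_u,x_v).\tag{1}$$
Each network edge $e$ is *governed* by one variable $v(e)$. Given $X=x$, the edges survive independently, with rational probabilities $r_e(x_{v(e)})$. The reliability of a source–sink path $\pi$ is therefore proportional to
$$Z(\pi)=\sum_x W(x)\prod_{e\in\pi}r_e(x_{v(e)}).\tag{2}$$
We seek a path maximizing $Z$.

In a *series instance*, the network is a sequence of *hops*, each a bundle of parallel edges governed by the same variable. Chang and Amir use networks of this shape in their hardness proof.

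In a *nested instance*, $H$ is a rooted tree and the network is series-parallel, with a given binary decomposition tree. Let $E_v$ be the set of edges governed by $v$ or its descendants. We require every nonempty $E_v$ to be the edge set of a node of the decomposition tree. A series instance on a tree can be made nested by reordering its hops.

In *marginal MAP*, the variables of a model (1) are divided into *decision* and *hidden* variables. The goal is to assign the decision variables so as to maximize the sum of $W$ over the hidden ones. Evidence is expressed by decision variables with one state. A series instance is the case in which each hop is a decision variable attached as a leaf.

A *bridge* is a link on no cycle. A *cyclic block* is a maximal 2-connected subgraph with at least three vertices. We use two parameters, with maxima taken over all chains $\rho$ of $H$:
$$\begin{aligned}
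\kappa(H)&=\max_\rho\big(\#\text{ non-binary variables of }\rho+\#\text{ links of }\rho\text{ that are not bridges}\big),\\
\lambda(H)&=\max_\rho\big(\#\text{ non-binary variables of }\rho+\#\text{ cyclic blocks containing a link of }\rho\big).
\end{aligned}$$
Thus $\lambda\le\kappa$, and both vanish exactly on forests of binary variables.

For exact optimization we may assume that all input entries are positive. Indeed, each objective value is an integer multiple of $1/\Delta$, where $\Delta$ is the product of all input denominators. Replacing each zero by $2^{-b}$, for a sufficiently large polynomial $b$, increases each objective value by less than $1/\Delta$. Every new maximizer is then an old maximizer.

## 3 RESULTS

We first identify structures that make the problem hard. We then prove the bounds on which our algorithms rest.

### 3.1 HARDNESS

Hardness for three-state trees is known [de Campos, 2020]. For our classification we need a version in which the three-state variables are separated by binary ones.

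**Theorem 3.1.** *Finding a most reliable path is NP-hard in each of the following cases:*

*(a) series instances in which $H$ is a path whose variables have alternately two and three states;*

*(b) series instances with binary variables in which $H$ is a row of triangles, consecutive triangles sharing one vertex;*

*(c) series-parallel networks, not required to be nested, in which $H$ is a path of binary variables.*

*Proof.* We reduce from the following problem, whose hardness is recalled in Lemma 3.2.

> List sum:
>
> **Input:** Lists $L_1,\dots,L_k$ of nonnegative integers and a positive integer $B$.
>
> **Query:** Are there $c_j\in L_j$ with $c_1+\dots+c_k=B$?

We may assume that the lists are nonempty and that all entries are at most $B$. Put $T=k+B$. For each entry $c$, compute a rational $\beta_c\in(0,1]$ of polynomial length with
$$|\ln\beta_c+c/T|\le\frac1{10kT^2},$$
and let $\gamma_c=\beta_c/(1+B)$.

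Create hidden bits $U_0,\dots,U_k$, with unary tables forcing $U_0=0$ and $U_k=1$. The network has $k$ sections in series, and section $j$ has one option for each $c\in L_j$. Write $u=U_{j-1}$ and $v=U_j$. We arrange that option $c$, after summing over any auxiliary variable, contributes the following matrix, with rows indexed by $u$ and columns by $v$:
$$\gamma_c\begin{pmatrix}1&1+c\\0&1\end{pmatrix}.\tag{3}$$
All link tables have entries 0 and 1, so they simply forbid some pairs of states.

In case (a), place between $u$ and $v$ a variable with states $00,01,11$. Its links force $u$ to equal the first symbol and $v$ the second. Option $c$ is an edge governed by this variable. It survives with probability $\gamma_c(1+c)$ in state $01$, and with probability $\gamma_c$ otherwise.

In case (b), add a bit $z$. Forbid $(u,v)=(1,0)$, $(u,z)=(1,1)$ and $(z,v)=(1,0)$. Thus $z=1$ is possible only when $(u,v)=(0,1)$. Option $c$ is an edge surviving with probability $\gamma_c$ if $z=0$, and $\gamma_c c$ if $z=1$.

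In case (c), forbid $(u,v)=(1,0)$. Option $c$ is a branch of two edges. The first survives with probability $1$ if $u=0$ and $1/(1+c)$ if $u=1$. The second survives with probability $\gamma_c$ if $v=0$ and $\gamma_c(1+c)$ if $v=1$.

Each construction gives (3). For a path choosing $c_1,\dots,c_k$, the value $Z$ is the upper right entry of the product of these matrices. Hence $Z=S\prod_j\gamma_{c_j}$, where $S=k+\sum_jc_j$. Up to a constant independent of the path and an error of at most $1/(10T^2)$, the value $\ln Z$ equals
$$\phi(S)=\ln S-S/T.$$
The function $\phi$ is concave with maximum at $T$, and
$$\phi(T\pm1)-\phi(T)=\ln(1\pm1/T)\mp1/T\le-\frac1{4T^2}.$$
This gap exceeds twice the error. Consequently, a most reliable path has $\sum_jc_j=B$ whenever any path does. □

The encoding in the next lemma is standard.

**Lemma 3.2.** *List sum is NP-hard, and is W[1]-hard with parameter $k$.*

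*Proof.* Multicolored clique asks for a clique with one vertex from each of $\ell\ge2$ color classes. It is NP-hard, and W[1]-hard with parameter $\ell$ [Fellows et al., 2009].

Number the vertices $1,\dots,q$. Use base $2q+1$, with one digit for each ordered pair $(i,j)$ of distinct colors. Make one list for each color and one for each unordered pair of colors. A vertex $u$ of color $i$ gives an entry with digit $u$ in all positions $(i,j)$. An edge $uv$ with colors $i,j$ gives an entry with digit $q-u$ in position $(i,j)$ and $q-v$ in position $(j,i)$. All other digits are zero.

Let every digit of $B$ be $q$. No carries occur, so a selection sums to $B$ exactly when the selected edges join the selected vertices. There are $\ell+\binom\ell2$ lists. □

**Proposition 3.3.** *Let $\mathcal H$ be a recursively enumerable class of hidden graphs on which $\lambda$ is unbounded. Unless FPT = W[1], no polynomial-time algorithm solves all series instances with $H\in\mathcal H$.*

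*Proof.* Given $k$ lists, enumerate $\mathcal H$ until a graph with $\lambda(H)\ge3k$ appears. The time needed to find it, together with a chain $\rho$ attaining the maximum, depends only on $k$. This chain contains at least $2k+1$ non-binary variables or uses links of at least $k$ cyclic blocks.

Unary tables let us restrict variables to fewer states. A link table lets us *tie* its ends, forcing them to be equal. We fix all unused variables and give all unused links the constant table 1.

In the first case, use the second, fourth, …, $2k$-th non-binary variables of $\rho$ as the three-state variables of Theorem 3.1(a). Removing them leaves $k+1$ nonempty stretches of $\rho$. Tie each stretch into a single bit $U_j$.

In the second case, choose $k$ of the blocks. Since blocks and cut vertices form a forest, $\rho$ meets each chosen block in one subchain, with distinct ends $u,v$. Two chosen blocks can share only such an end. Tie each stretch between consecutive chosen blocks into one bit.

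By Menger's theorem, each chosen block contains two internally disjoint chains from $u$ to $v$. At least one, say the second, has an internal variable. On the first chain, tie everything except $v$ to $u$. On the second, let $z$ be the successor of $u$, and tie everything after $z$ to $v$. The three untied links now form the triangle of Theorem 3.1(b).

In both cases we have reproduced the earlier reduction on $H$. A polynomial algorithm would thus make list sum fixed-parameter tractable. □

### 3.2 UPPER BOUNDS ON THE NUMBER OF CANDIDATES

A partial path is described by a vector of weights, one for each state of the hidden variables through which it interacts with the rest of the instance. The final objective is a nonnegative linear function of this vector.

For a nonempty finite set $P\subset\mathbb R_{>0}^D$, define
$$h_P(w)=\max_{p\in P}\langle w,p\rangle\qquad(w\in\mathbb R_{\ge0}^D).$$
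The *frontier* $\partial P$ consists of the points that are the unique maximizer for some strictly positive $w$. We write $\odot$ for coordinatewise multiplication, and $P\odot Q=\{p\odot q:p\in P,\ q\in Q\}$.

**Lemma 3.4.** *We have $h_{\partial P}=h_P$. If $M$ is a nonnegative matrix without a zero row, the frontiers of $P\cup Q$, $P\odot Q$ and $MP$ are unchanged when $P$ and $Q$ are replaced by their frontiers.*

*Proof.* The maximizer is unique for all positive $w$ outside finitely many hyperplanes. The first claim follows by continuity.

The points of $\partial P$ are exactly the gradients of $h_P$ at the positive points where it is differentiable. Thus $h_P$ determines $\partial P$. Finally,
$$h_{P\cup Q}=\max(h_P,h_Q),\qquad h_{MP}(w)=h_P(M^{\mathsf T}w),\qquad h_{P\odot Q}(w)=\max_{q\in Q}h_P(w\odot q).$$
These identities allow us to replace $P$ by $\partial P$, and by symmetry $Q$ by $\partial Q$. □

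Summing over a hidden variable is a linear operation, so it cannot enlarge a frontier. The difficulty lies in products. Chang and Amir obtain a lower bound on reliability from Jensen's inequality with the prior as weights. We use the posterior, for which the inequality is tight.

**Lemma 3.5.** *Suppose that $z=p_1\odot\dots\odot p_k$, with $p_i\in P_i$, lies in $\partial(P_1\odot\dots\odot P_k)$. Then there is a positive probability vector $\mu$ such that, for every $i$, the point $p_i$ uniquely maximizes $\langle\mu,\ln p\rangle$ over $p\in P_i$.*

*Proof.* Choose $w>0$ for which $z$ is the unique maximizer, and let $\mu(a)=w(a)z(a)/\langle w,z\rangle$. Replacing $p_i$ by another $p\in P_i$ gives a vector $z'\ne z$. By Jensen's inequality,
$$1>\frac{\langle w,z'\rangle}{\langle w,z\rangle}=\sum_a\mu(a)\frac{p(a)}{p_i(a)}\ge\exp\langle\mu,\ln p-\ln p_i\rangle.$$
Hence $\langle\mu,\ln p\rangle<\langle\mu,\ln p_i\rangle$. □

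**Proposition 3.6.** *Let $S=\sum_i|P_i|$. The frontier of $P_1\odot\dots\odot P_k$ has at most $S^{2D}$ points. If $D=2$, it has at most*
$$1+\sum_i(|P_i|-1)\tag{4}$$
*points.*

*Proof.* Consider the hyperplanes $\langle\mu,\ln p-\ln p'\rangle=0$ for distinct $p,p'$ in the same set $P_i$. There are $g\le\binom S2$ of them, and they form at most $(g+1)^D\le S^{2D}$ open cells. The inequalities in Lemma 3.5 are strict, so its vector $\mu$ can be moved into an open cell without changing any maximizer. The cell determines every $p_i$, and hence $z$.

If $D=2$, write $\mu=(\theta,1-\theta)$. As a function of $\theta$, the maximum of $\langle\mu,\ln p\rangle$ over $P_i$ is the upper envelope of $|P_i|$ distinct lines. It has at most $|P_i|-1$ breakpoints. All these breakpoints together divide $(0,1)$ into at most (4) open intervals. A value of $\theta$ supplied by Lemma 3.5 is not a breakpoint, and its interval determines $z$. □

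Logarithms are used only for counting. The frontiers themselves will be computed in exact rational arithmetic.

## 4 ALGORITHMS

We first turn these bounds into an exact algorithm for arbitrary tables. We then treat denser hidden graphs under a sign condition on the tables.

### 4.1 EXACT ALGORITHM

#### 4.1.1 A Special Case: Trees of Binary Variables

A *one-bit expression* is a rooted tree whose leaves are single vectors in $\mathbb Q_{>0}^2$. Each internal node takes the union of two sets, takes their $\odot$-product, or multiplies one set by a positive rational $2\times2$ matrix. The set it denotes may be exponentially large.

**Proposition 4.1.** *A one-bit expression with $L$ leaves has at most $L$ frontier points. If it has $N$ nodes, its frontier can be computed with $O(N^2\log N)$ arithmetic operations on numbers of polynomial length.*

*Proof.* By Lemma 3.4, a matrix does not increase the frontier size, and a union at most adds the two sizes. By Lemma 3.4 and (4), a product also at most adds them. The first claim follows by induction.

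The algorithm visits the nodes from the leaves upward:

1. Apply the operation at the node to the frontiers of its children.
2. Discard all points outside the frontier of the result, using a planar convex hull computation.
3. For each remaining point, record the child points that produced it.

Lemma 3.4 proves correctness. A binary node whose children have $L_1$ and $L_2$ leaves costs $O(L_1L_2\log N)$ operations. The products $L_1L_2$ sum to $\binom L2$, because each pair of leaves is counted at its lowest common ancestor. Each matrix node costs $O(L\log N)$.

Every stored coordinate is a sum of at most $2^N$ products of input entries, with no entry repeated in a product. Its length is therefore polynomial. □

**Theorem 4.2.** *In a nested instance with binary hidden variables, a most reliable path can be found in polynomial time, using $O(N^2\log N)$ arithmetic operations, where $N=m+n$.*

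*Proof.* Use sum-product message passing to compute the distribution of the root. For every child $w$ of a variable $v$, also compute the matrix
$$M_w(a,b)=\Pr[X_w=b\mid X_v=a].$$
Variables with $E_v=\emptyset$ can now be discarded. For each remaining $v$, let $P_v$ be the set of vectors
$$\big(\Pr[\pi\text{ survives}\mid X_v=0],\ \Pr[\pi\text{ survives}\mid X_v=1]\big),$$
where $\pi$ ranges over the paths between the terminals of $E_v$.

The sets $E_w$ for children $w$ of $v$ are disjoint pieces of the decomposition of $E_v$. Treat each as a single edge carrying the set $M_wP_w$. Every other edge $e\in E_v$ is governed by $v$ and carries the vector $(r_e(0),r_e(1))$. Given $X_v$, these pieces are independent. Thus series composition corresponds to $\odot$, and parallel composition to union.

This expresses the root set as a one-bit expression with $m$ leaves and $O(N)$ nodes. Compute its frontier, maximize the inner product with the root distribution, and trace the recorded choices back to a path. □

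**Theorem 4.3.** *Marginal MAP on a tree with binary hidden variables can be solved exactly in polynomial time. The decision variables may have arbitrary finite domains and positions. The algorithm uses $O(N^2\log N)$ arithmetic operations, where $N$ is the sum of all domain sizes.*

*Proof.* Root the tree at a decision variable, adding one with a single state if necessary. The *weight* of the subtree at $v$ is the product of its tables, summed over its hidden variables other than $v$.

For a decision variable $v$, let $b_v(a)$ be the largest weight of its subtree when $x_v=a$. For a hidden variable $v$, let $P_v\subset\mathbb R_{>0}^2$ contain the weight vectors, indexed by $x_v$, of all decision assignments in its subtree.

Suppose that $v$ is hidden. Then $P_v$ has the same frontier as $\{\psi_v\}\odot\bigodot_w Q_w$, where $w$ ranges over its children and
$$Q_w=\begin{cases}\psi_{vw}P_w,&w\text{ hidden},\\ \{\,b_w(a)\,\psi_{vw}(\cdot,a):a\text{ a state of }w\,\},&w\text{ a decision variable}.\end{cases}$$
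In the second case, all assignments with $x_w=a$ give multiples of the same vector, so only the largest is needed.

Suppose that $v$ is a decision variable. Once $x_v$ is fixed, its child subtrees can be optimized separately. Hence
$$b_v(a)=\psi_v(a)\prod_{w\text{ hidden}}h_{P_w}\big(\psi_{vw}(a,\cdot)\big)\prod_{w\text{ decision}}\max_{a'}\psi_{vw}(a,a')\,b_w(a').\tag{5}$$

Evaluate these recurrences upward. Each maximal connected set of hidden variables gives one one-bit expression, and these expressions have total size $O(N)$. Proposition 4.1 evaluates them within the stated bound. Their final frontiers have $O(N)$ points in total, so all evaluations of (5) cost $O(N^2)$.

Every stored value is the weight of part of the tree under some assignment, and so has polynomial length. Maximizing at the root and tracing back gives an optimal assignment. □

#### 4.1.2 The General Case

In a general hidden graph, we use the additive bound (4) wherever possible and the bound $S^{2D}$ elsewhere. The parameter $\kappa$ limits how often the latter is compounded.

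**Theorem 4.4.** *For fixed $d$ and $\kappa$, series instances with at most $d$ states per variable and $\kappa(H)\le\kappa$ can be solved exactly in polynomial time.*

*Proof.* The components of $H$ can be optimized separately, so assume that $H$ is connected. Take a depth-first search tree. Every link then joins a variable to one of its ancestors. Let $T_v$ be the subtree at $v$, and let $A_v$ be the set of proper ancestors of $v$ with a neighbor in $T_v$.

Choose an edge in each hop governed by a variable of $T_v$. Multiply the survival probabilities of these edges by all tables involving $T_v$, and sum over the variables in $T_v$. The result is a vector indexed by the assignments of $A_v$. Let $Q_v$ be the set of all such vectors. At the root, $Q_v$ is the set of values $Z(\pi)$.

We obtain $Q_v$ in two steps.

1. Form the $\odot$-product of the sets $Q_w$ for the children $w$ and the sets of survival vectors for the hops governed by $v$. All vectors are viewed as functions of the variables in $B_v=\{v\}\cup\bigcup_wA_w$. An empty product is the all-ones vector.
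2. Multiply by $\psi_v$ and the tables joining $v$ to its ancestors, and sum over $x_v$. This is a nonnegative linear map.

Call $v$ *light* if it is binary and is either the root or joined to its parent by a bridge. Otherwise call it *heavy*. Each heavy variable is non-binary or has a parent link that is not a bridge. A downward chain from the root therefore contains at most $\kappa$ heavy variables.

If $v$ is light, no proper descendant of $v$ has a neighbor above $v$. Hence $B_v=\{v\}$, and step 1 takes place in dimension two.

If $v$ is heavy, we claim that $|A_v|\le\kappa$. This is clear when $|A_v|\le1$, since the existence of a heavy variable implies $\kappa\ge1$. Otherwise, a link from $T_v$ to the highest member of $A_v$ closes a cycle containing the whole tree chain from that member to $v$. This chain has at least $|A_v|$ links, none of them a bridge, which proves the claim. Since $B_v\subseteq A_v\cup\{v\}$, all dimensions are at most $D=d^{\kappa+1}$.

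Let $m_v$ be the number of edges governed by $v$, and put
$$S_v=1+m_v+\sum_w|\partial Q_w|,\qquad N_v=1+m_v+\sum_wN_w.$$
Lemma 3.4 and Proposition 3.6 give $|\partial Q_v|\le S_v$ for light $v$, and $|\partial Q_v|\le S_v^{2D}$ for heavy $v$.

Let $j(v)$ be the largest number of heavy variables on a downward chain starting at $v$. We prove by induction that
$$|\partial Q_v|\le N_v^{(2D)^{j(v)}}.$$
Put $E=(2D)^{\max_wj(w)}$, with $E=1$ at a leaf. Then
$$S_v\le1+m_v+\sum_wN_w^E\le N_v^E.$$
The exponent stays $E$ when $v$ is light and becomes $2DE$ when $v$ is heavy, as required. Thus every frontier has at most $(m+n)^{(2D)^\kappa}$ points.

To compute the frontiers, multiply the sets in step 1 one at a time and prune after each operation. Partial products satisfy the same bound. A point $p$ lies in $\partial P$ exactly when the linear system
$$w(a)\ge1\ \text{ for all }a,\qquad\langle w,p-p'\rangle\ge1\ \text{ for all }p'\in P\setminus\{p\}$$
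is feasible. All numbers have polynomial length, so linear programming performs the pruning in polynomial time. Recorded choices recover the path. □

Combining the algorithm with the hardness results gives the classification.

**Theorem 4.5.** *Assume FPT ≠ W[1]. Let $\mathcal H$ be a recursively enumerable class of hidden graphs with boundedly many states per variable. Suppose that either the cycles in $\mathcal H$ have bounded length or no graph in $\mathcal H$ has a binary variable. Then series instances over $\mathcal H$ can be solved exactly in polynomial time if and only if $\kappa$ is bounded on $\mathcal H$.*

*Proof.* Sufficiency is Theorem 4.4. For necessity, by Proposition 3.3 it is enough to bound $\kappa$ in terms of $\lambda$.

If no variable is binary, every chain has at most $\lambda$ variables, so $\kappa\le2\lambda$.

Suppose instead that all cycles have length at most $c$, where $c\ge3$. A 2-connected graph containing a path with $\ell$ edges contains a cycle of length at least $\sqrt\ell$ [Dirac, 1952]. The links of a chain within one cyclic block form a subchain, so there are at most $c^2$ of them. Hence $\kappa\le c^2\lambda$. □

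Under the assumptions of the theorem, a class of trees is tractable exactly when its chains contain boundedly many non-binary variables. A class with $d\ge3$ states at every variable is tractable exactly when its chains have bounded length, that is, when it has bounded treedepth.

### 4.2 MODELS WITHOUT FRUSTRATION

The classification allows arbitrary tables. More graphs become tractable when the correlations have consistent signs. A binary model is *unfrustrated* if the states of its variables can be named so that every link satisfies
$$\psi_{uv}(0,0)\psi_{uv}(1,1)\ge\psi_{uv}(0,1)\psi_{uv}(1,0).\tag{6}$$
Such a naming, if it exists, is found by propagating along the links where the two sides differ. Forests are always unfrustrated, whereas the triangles of Theorem 3.1(b) are not.

We use three classical results.

- If nonnegative functions on a finite distributive lattice satisfy $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$ for all $x,y$, then $(\sum f_1)(\sum f_2)\le(\sum f_3)(\sum f_4)$ [Ahlswede and Daykin, 1978]. Its consequence that marginalization preserves log-supermodularity is well known [Karlin and Rinott, 1980].
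- An integer-valued submodular function $f$ on a product of finite totally ordered sets, given by an oracle, can be minimized in time polynomial in the sum of their sizes and the length of its values. This is a case of minimization over a lattice family [Grötschel et al., 1988].
- The partition function of a zero-field ferromagnetic Ising model with arbitrary interaction strengths has a fully polynomial randomized approximation scheme [Jerrum and Sinclair, 1993].

**Theorem 4.6.** *Consider series instances with binary variables, positive tables and positive survival probabilities.*

*(a) If the model is unfrustrated and $H$ has bounded treewidth, a most reliable path can be found in polynomial time.*

*(b) Let $H$ be arbitrary. Suppose that each link table equals some $\alpha_{uv}\ge1$ on equal states and 1 on unequal states, and that $\psi_v(1)\ge\psi_v(0)$ and $r_e(1)\ge r_e(0)$ for all $v,e$. Then a path with at least $1-\epsilon$ times the optimal reliability can be found with probability at least $3/4$, in time polynomial in the input size and $1/\epsilon$.*

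*Proof.* Name the states so that (6) holds. Sort each hop by increasing $r_e(1)/r_e(0)$. A path is now a vector $a$ of positions, one per hop, with $\sum_i a_i\le m$.

Let $F(a,x)$ be the summand in (2). Each of its factors is log-supermodular, by (6) and the sorting. Therefore
$$F(a,x)F(a',y)\le F(a\vee a',x\vee y)\,F(a\wedge a',x\wedge y).$$
The Ahlswede–Daykin inequality shows that $-\ln Z(a)$ is submodular.

Suppose that we can compute integers $g(a)$ with $|g(a)+K\ln Z(a)|\le1$. Define
$$f(a)=g(a)-2\Big(\sum_i a_i\Big)^2.$$
In any two distinct coordinates, the mixed second difference of $g$ is at most 4, while that of the added term is $-4$. Thus $f$ is submodular and can be minimized. If $\hat a$ minimizes $f$ and $a^*$ maximizes $Z$, then $f(\hat a)\le f(a^*)$ gives
$$\ln Z(\hat a)\ge\ln Z(a^*)-\frac{2+2m^2}{K}.\tag{7}$$

In case (a), variable elimination computes $Z(a)$ exactly. Distinct values of $\ln Z$ differ by at least $2^{-b}$ for some polynomial $b$. A value of $K$ with polynomially many bits therefore makes $\hat a$ optimal by (7).

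In case (b), fix a path. The combined unary factor at $v$ has the form $c_v(1,\alpha_v)$ with $\alpha_v\ge1$. Remove these factors, add one variable, and join it to each $v$ by a link of strength $\alpha_v$. The resulting zero-field ferromagnetic model has partition function $2Z(a)/\prod_vc_v$. For $K=\lceil(2+2m^2)/\epsilon\rceil$, the Jerrum–Sinclair algorithm therefore supplies $g(a)$ in polynomial time.

Store each answer for reuse. Amplify the success probability so that, with probability at least $3/4$, all the polynomially many answers are accurate. On that event they extend to a valid function $g$, by rounding the true values at all unqueried points. The minimization algorithm then finishes within its time bound, and (7) gives the guarantee. We stop any run that exceeds this bound. □

## 5 CONCLUSION

We have shown that marginal MAP is polynomial on trees with binary hidden variables, as is the most reliable path problem on series-parallel networks nested along such trees. The reason is that across a one-bit interface, multiplying sets of messages only adds their frontier sizes. For series networks, under the assumptions of Theorem 4.5, the parameter $\kappa$ determines exactly which hidden graphs can be exploited.

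We have not classified the classes on which $\lambda$ is bounded but $\kappa$ is not. The simplest open case is a single long frustrated cycle of binary variables.
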